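# Selling Data Mixtures under General Scaling Laws and Production Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller produces data from $m$ sources and licenses it to independent buyers who arrive one at a time. Li et al. (2026) showed that with one source, a linear cost and valuations $vx^\alpha$, selling online loses only a constant factor. We determine the loss for arbitrary concave valuations of elasticity at most $\alpha$ and arbitrary convex costs. For fixed $\alpha<1$ it is $\Theta((\log m)^{\alpha/(1-\alpha)})$, however many buyers there are. For costs with constant returns to scale we prove a finer, dimension-free law: the loss is governed by the *logarithmic mean* of two indices, one measuring substitution in demand and one measuring congestion in production. Price lists fixed before any buyer arrives attain this bound, and no adaptive policy improves its order. The guarantees hold for profit when each buyer's value scale is private, and for welfare when her entire scaling law is private. They rest on a maximal inequality valid for every monotone norm, which we derive from a reverse hypercontractive inequality of optimal order. We also obtain a tight $\Theta(\log m)$ prophet inequality for concave valuations under any convex capacity constraint.

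## 1. Introduction

Training sets are mixtures of languages, domains and formats, and model performance depends on the mixture as well as on its size (Kaplan et al., 2020; Ye et al., 2024). Buyers therefore differ in which sources they want, how readily they substitute between them, and how quickly their returns diminish. Production is also interdependent, since different sources may compete for the same annotators or equipment.

Li et al. (2026) introduced a model in which non-rival data is produced at a cost and valued according to a scaling law. Their main online result is that a seller who serves buyers on arrival can earn a constant fraction of the optimal offline profit. The proof writes that profit as a moment of a sum of independent variables and applies Rosenthal's inequality. It requires a single kind of data, a linear cost and a common public exponent, and they leave the removal of these assumptions open. With several sources, hindsight tells the seller *what* to produce as well as how much, and the optimum is no longer a function of one sum.

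We determine the value of this hindsight. Let $\kappa=\alpha/(1-\alpha)$. We attach a substitution index $\sigma$ to the valuations and a congestion index $\tau$ to the cost. Up to a factor $e^{O(1+\kappa)}$, the worst-case ratio between the offline and online optima is

$$L(\sigma,\tau)^{\kappa},\qquad\text{where}\qquad L(\sigma,\tau)=\frac{\sigma-\tau}{\ln\sigma-\ln\tau},\quad L(\sigma,\sigma)=\sigma .$$

For fixed $\alpha$, every market with $m$ sources behaves as if both indices were $O(\log m)$. This gives the following worst-case ratios, all of which are tight.

| | Linear cost | Any norm cost |
|---|---|---|
| Bounded substitution index | $\Theta(1)$ | $\Theta\big((\log m/\log\log m)^{\kappa}\big)$ |
| Any scaling valuations | $\Theta\big((\log m/\log\log m)^{\kappa}\big)$ | $\Theta\big((\log m)^{\kappa}\big)$ |

Section 2 contains the main inequality. An offline plan gives each buyer a lottery over bundles, whose outcome depends on the other buyers. We replace this lottery by a sure bundle that depends only on her own type, and bound the cost of supplying all these bundles together.

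Section 3 turns this inequality into fixed price lists and proves the matching lower bounds. It also treats profit when exponents and mixtures are private, where price lists earn a polylogarithmic fraction of the entire first-best surplus. Section 4 extends the bottom-right entry of the table to general convex costs and to hard capacity constraints.

### 1.1. Related Work

**Data markets.** The closest work is Li et al. (2026), whose online model is our case $m=1$ with a common power law. There our bound reproduces the growth of their Rosenthal constant as $\alpha\to1$. Agarwal et al. (2019) and Chaudhury et al. (2026) study the sale of several datasets that already exist.

**Online mechanisms and prophet inequalities.** Blum et al. (2011) and Sekar (2017) price rival goods with separable convex production costs. Oliveira et al. (2026) give a $1/2$ prophet inequality for divisible items with per-item supplies and concave DR-submodular valuations. For arbitrary downward-closed set systems on $n$ elements, Rubinstein (2016) proved a ratio of $O(\log^2 n)$, which Zhang (2026) sharpened to $O(\log^2n/\log\log n)$. Theorem 4.2 gives $O(\log n)$ for the fractional problem over any convex downward-closed set. It does not apply to integral selection. Our lower bound for linear costs adapts the idea of an example of Babaioff et al. (2007).

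**Conditioning the offline optimum.** Kesselheim et al. (2026) design online algorithms that follow the conditional expectation of the offline optimum. They analyze them through maximal inequalities for structured norms, including symmetric norms and Lovász extensions. We condition on one buyer at a time and use independence to handle every monotone norm.

**Reverse hypercontractivity.** Reverse hypercontractivity is due to Borell (1982). Mossel et al. (2013) extended it to all product spaces, with correlation of order $1/(\sigma\tau)$ in our notation. Their bound would give $\log^2m$ in place of $\log m$ in the bottom-right entry above. Lemma 2.4 shows that the correct order is $1/L(\sigma,\tau)$. Our use of noise to control first-order projections is inspired by work on $K$-convexity (Pisier, 1982), and Lemma A.1 is a factorization in the style of Lozanovskii (1969).

## 2. Decoupling Offline Production Plans

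There are $n$ buyers with independent types $\theta=(\theta_1,\dots,\theta_n)$. Type spaces are finite, and no bound depends on their size. Buyer $i$ receives a bundle $x_i\in\mathbb R_+^m$ and values it at $V_i(\theta_i,x_i)$. Since data is non-rival, the seller needs only the stock $\bigvee_i x_i$, the coordinatewise maximum, and pays $C(\bigvee_i x_i)$. Powers of vectors and the product $\circ$ are coordinatewise.

**Valuations and costs.** Fix $\alpha\in(0,1)$ and $\kappa=\alpha/(1-\alpha)$. Each valuation is a *scaling valuation*: it is continuous, nondecreasing and concave, vanishes at $0$, and satisfies

$$V(tx)\ge t^\alpha V(x)\qquad(0\le t\le1).$$

Examples are the CES laws $v(\sum_jb_jx_j^r)^{a/r}$ with $r\le1$ and $0<a\le\alpha$, their sums and minima, and saturating curves such as $vx^a/(1+x^a)$. All parameters may vary with the type.

A *norm cost* is a finite, convex, nondecreasing, positively homogeneous function that is positive away from $0$. Costs are norm costs until Section 4.

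**Definition 2.1.** Let $\sigma,\tau>1$, and write $\gamma=1-1/\sigma$ and $\eta=1-1/\tau$. A valuation has *substitution index at most $\sigma$* if $u\mapsto V(u^{1/\gamma})$ is concave. A cost has *congestion index at most $\tau$* if $u\mapsto C(u^{1/\tau})^\tau$ is concave.

For a CES law with $r<1$, one can take $\sigma$ to be the larger of $1/(1-a)$ and the elasticity of substitution $1/(1-r)$. A weighted $\ell_p$ cost has congestion index at most $\tau$ for every $\tau\ge p$. To cover valuations and costs with no finite index, set

$$\ell=\max\{2+\ln m,\ 1/(1-\alpha)\}.$$

**Sure bundles.** A *plan* is any map $\theta\mapsto D(\theta)\in\mathbb R^m_+$. For $f\ge0$, write $\|f\|_\gamma=(\mathbb Ef^\gamma)^{1/\gamma}$ and $\|f\|_{\gamma|i}=(\mathbb E[f^\gamma\mid\theta_i])^{1/\gamma}$. The *sure bundle* $z_i(\theta_i)$ of buyer $i$ has coordinates

$$z_{ij}=\|D_j\|_{\gamma|i}.$$

It is worth almost as much to her as access to the whole random stock.

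**Lemma 2.2.** *If a scaling valuation $V$ has substitution index at most $\sigma$, or if $\sigma=\ell$, then $\mathbb E[V(D)\mid\theta_i]\le14^\alpha\, V(z_i)$.*

Each $z_i$ averages the plan over a different set of profiles, so convexity alone does not bound the cost of supplying them all. The next theorem does.

**Theorem 2.3** (Maximal inequality)**.** *Let $\sigma,\tau>1$. Suppose that the norm cost $C$ has congestion index at most $\tau$, or that $\tau\ge\ln m$. Then every plan satisfies*

$$\mathbb E\,C\Big(\bigvee_{i=1}^n z_i\Big)\le 23\,L(\sigma,\tau)\;\mathbb E\,C(D).$$

The proof compares the sure bundles with the plan at a *$\rho$-copy* $\theta'$ of $\theta$. Independently for each $i$, this copy keeps $\theta_i$ with probability $\rho$ and otherwise redraws it from the prior. The stock $D(\theta')$ has the same expected cost as $D(\theta)$, and it responds to each buyer's true type with probability at least $\rho$. The following lemma shows that the other retained types cannot interfere much with this response.

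**Lemma 2.4** (Reverse hypercontractivity)**.** *Let $\sigma,\tau>1$ and $\rho=1/(3L(\sigma,\tau))$. For all $f,g\ge0$,*

$$\mathbb E[f(\theta')g(\theta)]\ge\|f\|_\gamma\,\|g\|_\eta .$$

*For $\sigma,\tau\ge2$, this fails on some space whenever $\rho>8/L(\sigma,\tau)$.*

Appendix A proves all three statements.

## 3. Online Data Production with Fixed Price Lists

### 3.1. Model and Preliminaries

Buyers arrive in sequence, and the seller knows their type distributions. Each bundle must be produced and delivered before the next arrival, and production cannot be undone.

**Price lists.** A *fixed price list* is a menu of bundles and prices, chosen before any arrival. It may depend on the buyer's identity and observable attributes, but not on other buyers' types or choices. The buyer takes a utility-maximizing option or leaves, breaking ties as the seller recommends. The seller then produces whatever is missing from the stock. Such a mechanism is dominant-strategy truthful and ex-post individually rational, and its outcome does not depend on the arrival order.

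**Objectives.** For welfare, the entire valuation may be private. The benchmark is

$$\mathrm{FB}=\mathbb E\max_{D\ge0}\Big[\sum_iV_i(\theta_i,D)-C(D)\Big].$$

For profit, we first consider *single-parameter* buyers, with $\theta_i=(\omega_i,v_i)$ and $V_i=v_i\,h_i(\omega_i,x)$. The task $\omega_i$ is observed on arrival and the scale $v_i\ge0$ is private. Assumptions on valuations then refer to $h_i(\omega_i,\cdot)$. The benchmark is any offline mechanism, possibly randomized, that is Bayesian incentive compatible (BIC) and interim individually rational (IR).

Call a pair $\sigma,\tau>1$ *admissible* for a market if both of the following hold:

- Every valuation has substitution index at most $\sigma$, or $\sigma=\ell$.
- The cost has congestion index at most $\tau$, or $\tau=\ell$.

Thus $(\ell,\ell)$ is always admissible, and $(\ell,2)$ is admissible for linear costs.

### 3.2. Approximation Guarantee

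**Theorem 3.1.** *Let $(\sigma,\tau)$ be admissible and let $\Lambda=322\,L(\sigma,\tau)$.*

*(a) With single-parameter buyers, for every BIC and IR offline mechanism there are fixed price lists that earn at least $\Lambda^{-\kappa}$ times its expected profit.*

*(b) With arbitrary private scaling valuations, there are fixed price lists with expected welfare at least $\Lambda^{-\kappa}\,\mathrm{FB}$.*

Both objectives are differences, so a bound on the cost is not by itself an approximation guarantee. The scaling law closes this gap. Shrinking all bundles reduces their cost faster than their value, and at a suitable scale both are the same multiple of their offline counterparts. The proof is in Appendix B.1.

### 3.3. Online-Offline Gap

No online policy does better by more than a factor $e^{O(1+\kappa)}$, even if it adapts to the history and faces no incentive constraints.

**Theorem 3.2.** *There is an absolute constant $c_0$ with the following property. For every $\alpha\in(0,1)$ and each case below, there is a market with $\mathrm{FB}>0$ in which types are observed on arrival and every online policy has expected welfare at most $c_0(c_0/\lambda)^{\kappa}\,\mathrm{FB}$.*

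*(a) The indices are at most any given $\sigma\ge1/(1-\alpha)$ and $\tau>1$, and $\lambda=L(\sigma,\tau)$.*

*(b) There are $m\ge16$ sources, the cost is linear, and $\lambda=\ln m/\ln\ln m$.*

*(c) There are $m\ge16$ sources, the substitution index is at most $1/(1-\alpha)$, and $\lambda=\ln m/\ln\ln m$.*

*(d) There are $m\ge16$ sources and $\lambda=\ln m$.*

In these markets the offline seller can collect $\mathrm{FB}$ as profit, while online profit is at most online welfare. The theorem therefore applies to both objectives. Since $L(\ell,\ell)=\ell$ and $L(\ell,c)=\Theta(\ell/\log\ell)$ for constant $c$, Theorems 3.1 and 3.2 establish the table in Section 1.

Appendix B.2 gives the constructions. In the main one, each buyer can be served from many sources. Which of them can be produced cheaply alongside later orders depends on the later buyers' tasks.

### 3.4. Profit with Private Scaling Laws

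When exponents and mixtures are private, virtual values no longer describe the optimal profit. We compare instead with $\mathrm{FB}$, which bounds the profit of every IR mechanism.

**Theorem 3.3.** *Suppose that every valuation is private and homogeneous, with a private degree in $[\alpha_0,\alpha]$ for some $\alpha_0>0$. With $\Lambda$ as in Theorem 3.1, there are fixed price lists with expected profit at least*

$$\Big(\frac{\alpha_0}{32(1+\ln n)}\Big)^{1+\kappa}\Lambda^{-\kappa}\,\mathrm{FB}.$$

*Against this benchmark, a loss of order $(\ln n)^{1+\kappa}$ is unavoidable, even offline with one source and a public exponent.*

The proof is in Appendix B.3.

## 4. Convex Costs and Capacity Constraints

When costs grow faster than linearly, a rare accumulation of orders can be very expensive. It suffices to add a rule that closes the market once the orders become too large.

**Theorem 4.1.** *Let $C$ be finite, continuous, convex and nondecreasing, with $C(0)=0$ and $C>0$ elsewhere. Then both parts of Theorem 3.1 hold for truthful online mechanisms, with $\frac12(22000\,\ell)^{-\kappa}$ in place of $\Lambda^{-\kappa}$.*

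By Theorem 3.2(d), the dependence on $m$ is optimal. Under a hard constraint there is no cost to subtract, and concavity alone is enough.

**Theorem 4.2.** *Suppose that production is free but the stock must lie in a compact, convex, downward-closed set $K\subset\mathbb R^m_+$. For independent, nonnegative, nondecreasing concave valuations observed on arrival, some online policy obtains an $\Omega(1/\log(2m))$ fraction of the expected offline optimum. This order is optimal.*

Taking $m=n$ and $V_i(x)=v_ix_i$, where $x_i$ is the $i$th coordinate, gives the fractional prophet inequality mentioned in Section 1.1. Appendix C proves both theorems.

## 5. Discussion and Future Work

The constant guarantee of Li et al. (2026) extends to any number of sources as long as substitution and congestion are bounded. If either is unbounded, hindsight becomes more valuable, but only by a power of $\log m$. For norm costs, adapting prices to past sales does not improve the worst-case order.

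### 5.1. Modeling Choices and Limitations

- Types are independent and priors are known. We prove that the price lists exist and do not analyze the cost of computing them.
- The welfare mechanisms may run a deficit. Theorem 3.3 avoids an expected deficit at a further polylogarithmic loss.
- We have not optimized absolute constants. Our upper and lower bounds in terms of $L(\sigma,\tau)$ differ by a factor $e^{O(1+\kappa)}$.

### 5.2. Future Directions

**Multi-dimensional profit.** The dependence on $n$ in Theorem 3.3 is tight against the first best. We do not know whether it is needed against the optimal offline BIC profit.

**Unknown priors.** Sure bundles are conditional moments of the offline plan. It would be useful to know how many samples suffice to retain the guarantees.

# Appendix

Throughout, $L=L(\sigma,\tau)$. We use the standard bounds $\sqrt{\sigma\tau}\le L\le\max\{\sigma,\tau\}$.

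## A. Missing Proofs in Section 2

### A.1. Proof of Lemma 2.2

All expectations are conditional on $\theta_i$, and we write $z=z_i$. If $V$ has index at most $\sigma$, Jensen's inequality applied to $D^\gamma$ gives $\mathbb EV(D)\le V(z)$.

Now let $\sigma=\ell$, so that $\gamma\ge\max\{\alpha,1/2\}$ and $m^{1-\gamma}\le e$. Discard the coordinates with $z_j=0$, on which $D_j=0$. If none remain, the claim is trivial. Put $U_j=D_j/z_j$, so that $\mathbb EU_j^\gamma=1$.

The concave nondecreasing function $u\mapsto V(z\circ u)$ has a nonnegative supergradient at the all-ones vector. Hence there is a probability vector $\pi$ such that $\pi\cdot u\le1$ implies $V(z\circ u)\le V(z)$. With $S=\max\{1,\pi\cdot U\}$, the scaling property gives

$$V(D)\le S^\alpha\, V(z\circ U/S)\le S^\alpha\, V(z).$$

By subadditivity of $t^\gamma$, we have $\mathbb ES^\gamma\le1+\sum_j\pi_j^\gamma\le1+m^{1-\gamma}\le1+e$. Therefore $\mathbb ES^\alpha\le(1+e)^{\alpha/\gamma}\le(1+e)^{2\alpha}\le14^\alpha$. $\square$

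### A.2. Proof of Lemma 2.4

**Two numerical bounds.** Put $a=\sigma/L$ and $b=\tau/L$. Then $ab\le1$, $\max\{a,b\}\ge1$ and $a/b=e^{a-b}$. We claim that

$$\rho\big((1-\rho)^{-\sigma}-1\big)\le\frac1\tau, \tag{1}$$

$$\frac L\sigma\ln\Big(1+\frac\sigma\tau\Big)<2. \tag{2}$$

Since $\rho\le1/3$, we have $(1-\rho)^{-\sigma}\le e^{3\rho\sigma/2}=e^{a/2}$. So (1) follows from $b(e^{a/2}-1)\le3$. If $a\le1$, the left side is at most $ab\le1$. If $a>1$, then $b<1$ and $be^{a/2}=e^b\,ae^{-a/2}\le2$.

The left side of (2) is $a^{-1}\ln(1+a/b)$. If $a\ge1$, it is at most $a^{-1}\ln(1+e^a)<2$. If $a<1$, it is at most $1/b\le1$. By symmetry, both bounds also hold with $\sigma$ and $\tau$ exchanged.

**A pointwise inequality.** For $x\ge0$ define

$$\psi_\sigma(x)=x-1-\frac{x^\gamma-1}{\gamma}=\int_1^x(1-t^{-1/\sigma})\,dt\ \ge0,$$

and define $\psi_\tau$ likewise. We show that

$$\psi_\sigma(x)+\psi_\tau(y)+\rho(x-1)(y-1)\ge0\qquad(x,y\ge0). \tag{3}$$

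Only the case in which $x-1$ and $y-1$ have opposite signs needs proof. By symmetry, assume $x>1>y$. The increasing function $t\mapsto1-(1+t)^{-1/\sigma}$ has inverse $u\mapsto(1-u)^{-\sigma}-1$. Young's inequality therefore gives

$$\rho(1-y)(x-1)\le\psi_\sigma(x)+\int_0^{1-y}\rho\big((1-\rho r)^{-\sigma}-1\big)\,dr .$$

The integrand is convex in $r$ and vanishes at $0$, so by (1) it is at most $r/\tau$. In turn $r/\tau\le(1-r)^{-1/\tau}-1$, whose integral over $[0,1-y]$ is $\psi_\tau(y)$. This proves (3).

**One coordinate.** We may normalize $\|f\|_\gamma=\|g\|_\eta=1$. Then $\mathbb Ef-1=\mathbb E\psi_\sigma(f)\ge0$ and $\mathbb Eg-1=\mathbb E\psi_\tau(g)\ge0$. In particular, $\mathbb Ef\,\mathbb Eg\ge\mathbb Ef+\mathbb Eg-1$. By (3),

$$(1-\rho)\,\mathbb Ef\,\mathbb Eg+\rho\,\mathbb E[fg]\ \ge\ 1+\mathbb E\big[\psi_\sigma(f)+\psi_\tau(g)+\rho(f-1)(g-1)\big]\ \ge\ 1 .$$

**Many coordinates.** Condition on $(\theta_n,\theta'_n)$. By induction, the conditional expectation of $f(\theta')g(\theta)$ is at least $\|f(\cdot,\theta_n')\|_\gamma\,\|g(\cdot,\theta_n)\|_\eta$. Apply the one-coordinate case to these two functions of the last coordinate.

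**Optimality.** Take $n=1$. Let $f$ be the indicator of an event of probability $\delta=\tau/(\sigma+\tau)$, and let $g=1-f$. The inequality becomes $1-\rho\ge\delta^{1/(\sigma-1)}(1-\delta)^{1/(\tau-1)}$. For $\sigma,\tau\ge2$, bound (2) then forces $\rho\le-\ln(1-\rho)\le8/L$. $\square$

### A.3. Proof of Theorem 2.3

Let $C^\circ=\{w\ge0:\ w\cdot x\le C(x)\text{ for all }x\ge0\}$. By norm duality, $C(x)=\max_{w\in C^\circ}w\cdot x$. Put $s=1/\eta$, so that $1/s+1/\tau=1$.

**Lemma A.1.** *Every $D\in\mathbb R^m_+$ factors as $D=a^{1/s}\circ u^{1/\tau}$ with $a,u\ge0$, where $\sum_ju_j=C(D)$ and $\sum_ja_jw_j^s\le e^s\,C(D)$ for all $w\in C^\circ$.*

*Proof.* Assume $D\neq0$. We first find a probability vector $\pi$ with

$$C(D\circ U)\le e\,C(D)\Big(\sum_j\pi_jU_j^\tau\Big)^{1/\tau}\qquad\text{for all }U\ge0. \tag{4}$$

If $\tau\ge\ln m$, the uniform vector works, because $C(D\circ U)\le C(D)\max_jU_j$ and $m^{1/\tau}\le e$. Otherwise $G(y)=C(D\circ y^{1/\tau})^\tau$ is concave, nondecreasing and homogeneous of degree one. A supergradient $g\ge0$ at the all-ones vector satisfies $G(y)\le g\cdot y$ and $\sum_jg_j=C(D)^\tau$. Take $\pi=g/C(D)^\tau$.

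Applying (4) to unit vectors shows that $\pi_j>0$ whenever $D_j>0$. Set $u=C(D)\pi$. Set $a_j=D_j^su_j^{1-s}$ if $D_j>0$, and $a_j=0$ otherwise. This is a factorization of $D$.

Given $w\in C^\circ$, let $S=\sum_ja_jw_j^s$. Put $U_j=(w_jD_j/u_j)^{s-1}$ if $D_j>0$, and $U_j=0$ otherwise. Since $(s-1)\tau=s$, both $w\cdot(D\circ U)$ and $\sum_ju_jU_j^\tau$ equal $S$. So (4) gives $S\le e\,C(D)^{1/s}S^{1/\tau}$, that is, $S\le e^sC(D)$. $\square$

**Two consequences of Lemma 2.4.** Let $\rho=1/(3L)$. Restrict to the event that coordinate $i$ is kept, condition on $\theta_i$, and apply Lemma 2.4 to the other coordinates. For all $f,g\ge0$, this gives

$$\mathbb E\big[\|f\|_{\gamma|i}\,\|g\|_{\eta|i}\big]\le\rho^{-1}\,\mathbb E[f(\theta')g(\theta)]. \tag{5}$$

Next, let $\xi_i(\theta_i)\in[0,1]$ satisfy $\sum_i\mathbb E\xi_i\le1$, and put $g_i=\xi_i/(1+\sum_{l\ne i}\xi_l)$. Then $\sum_ig_i\le1$ pointwise. Independence and Jensen's inequality give $\|g_i\|_{\eta|i}\ge\xi_i/2$. Summing (5) over $i$ yields

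$$\sum_i\mathbb E\big[\xi_i\,\|f\|_{\gamma|i}\big]\le2\rho^{-1}\,\mathbb Ef. \tag{6}$$

**Ordinary orders.** For each source $j$, choose a threshold $t_j\ge0$ and functions $\xi_{ij}(\theta_i)\in[0,1]$ with $\sum_i\mathbb E\xi_{ij}=1$, such that $\xi_{ij}=1$ when $z_{ij}>t_j$ and $\xi_{ij}=0$ when $z_{ij}<t_j$. Fractional values at ties make this possible. Put $Z_j=\max_i\xi_{ij}z_{ij}$, so that $\bigvee_iz_i\le t+Z$. By (6),

$$t_j\le\sum_i\mathbb E[\xi_{ij}z_{ij}]\le2\rho^{-1}\,\mathbb ED_j .$$

By monotonicity and convexity, $C(t)\le2\rho^{-1}\mathbb EC(D)$.

**Exceptional orders.** Choose $w(\theta)\in C^\circ$ with $w\cdot Z=C(Z)$. Let $w_{ij}=w_j$ if $i$ is the first index attaining $Z_j$, and let $w_{ij}=0$ otherwise. Then $\sum_iw_{ij}^s=w_j^s$ and

$$\mathbb EC(Z)=\sum_{i,j}\mathbb E\big[\xi_{ij}\,z_{ij}\,\mathbb E[w_{ij}\mid\theta_i]\big].$$

Factor $D(\theta)$ by Lemma A.1 at every profile. Hölder's inequality gives $z_{ij}\le\|a_j\|_{\gamma|i}^{1/s}\,\|u_j\|_{\gamma|i}^{1/\tau}$. Also $\mathbb E[w_{ij}\mid\theta_i]=\|w_{ij}^s\|_{\eta|i}^{1/s}$, since $s\eta=1$. A second application of Hölder's inequality, with $\xi_{ij}^\tau\le\xi_{ij}$, gives

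$$\mathbb EC(Z)\le\Big(\sum_{i,j}\mathbb E\big[\|a_j\|_{\gamma|i}\,\|w_{ij}^s\|_{\eta|i}\big]\Big)^{1/s}\Big(\sum_{i,j}\mathbb E\big[\xi_{ij}\,\|u_j\|_{\gamma|i}\big]\Big)^{1/\tau}.$$

By (5), the first sum is at most $\rho^{-1}\mathbb E\sum_ja_j(\theta')w_j(\theta)^s$. Lemma A.1 holds for every vector in $C^\circ$, so this is at most $\rho^{-1}e^s\,\mathbb EC(D)$. By (6), the second sum is at most $2\rho^{-1}\mathbb EC(D)$. Hence $\mathbb EC(Z)\le2e\rho^{-1}\mathbb EC(D)$.

Adding the two parts gives the factor $(2+2e)\cdot3L\le23L$. $\square$

## B. Missing Proofs in Section 3

### B.1. Proof of Theorem 3.1

Let $t=\Lambda^{-\kappa}$, so that $(t/\Lambda)^\alpha=t$. Given a plan $D$, put $\tilde x_i=t\,z_i/(23L)$. Since $\Lambda=14\cdot23L$, Theorem 2.3, Lemma 2.2 and the scaling property give

$$\mathbb EC\Big(\bigvee_i\tilde x_i\Big)\le t\,\mathbb EC(D),\qquad V(\tilde x_i)\ge t\,\mathbb E[V(D)\mid\theta_i] \tag{7}$$

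for every valuation $V$ in the market.

**Part (a).** Let $D(\theta)$ be the offline mechanism's stock, averaged over its internal randomness. By convexity, $\mathbb EC(D)$ is at most its expected cost. Let $y_i(\theta_i)=\mathbb E[h_i(\omega_i,x_i)\mid\theta_i]$, and let $p_i(\theta_i)$ be the interim payment.

By monotonicity, concavity and (7), $h_i(\omega_i,\tilde x_i)\ge t\,y_i$. By continuity, some $\hat x_i(\theta_i)\le\tilde x_i(\theta_i)$ satisfies $h_i(\omega_i,\hat x_i)=t\,y_i$ exactly.

To a buyer with task $\omega_i$, offer $\hat x_i(\omega_i,v)$ at price $t\,p_i(\omega_i,v)$ for each possible scale $v$. Her utility from option $v$ is $t$ times her interim utility from reporting $v$ offline. By BIC and IR, she takes her own option. Expected revenue is thus $t$ times the offline revenue. By (7), expected cost is at most $t$ times the offline cost.

**Part (b).** Among all rules in which $x_i$ depends only on $\theta_i$, choose one that maximizes

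$$\mathbb E\Big[\sum_iV_i(\theta_i,x_i)-C\Big(\bigvee_ix_i\Big)\Big]. \tag{8}$$

A maximizer exists because types are finite and valuations grow sublinearly. Applying (7) to the first-best plan shows that the maximum is at least $t\,\mathrm{FB}$.

Let $X_{-i}=\bigvee_{l\ne i}x_l$. Following the expected-externality idea of d'Aspremont and Gérard-Varet (1979), post

$$P_i(x)=\mathbb E\big[C(x\vee X_{-i})-C(X_{-i})\big]. \tag{9}$$

By independence, $x_i(\theta_i)$ maximizes $V_i(\theta_i,x)-P_i(x)$, since otherwise changing it would increase (8). As $P_i(0)=0$, these lists implement the rule. $\square$

### B.2. Proof of Theorem 3.2

We may assume that $\lambda$ exceeds any fixed constant, since otherwise the claim is trivial for large $c_0$. Worthless sources with linear cost can be added to reach exactly $m$ sources.

Each construction has $k\ge2$ buyers with independent tasks $\omega_i$ uniform on $[N]$, and valuations homogeneous of degree $\alpha$. It uses an exponent $\gamma\in[\alpha,1]$, where $\gamma=1$ means perfect substitutes. Write

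$$W(v,c)=\max_{y\ge0}\,(vy^\alpha-cy)=(1-\alpha)\alpha^\kappa\, v^{1+\kappa}c^{-\kappa}.$$

**Lemma B.1.** *Suppose that the following hold for some $A\ge1$.*

*(i) At every profile, some stock of cost at most $A$ gives each buyer value at least $1/A$.*

*(ii) There are functions $y_i(\omega_i,x)\ge0$ with $V_i\le Ay_i^\alpha$, such that every online policy satisfies $\sum_i\mathbb Ey_i(\omega_i,x_i)\le A\,\mathbb EC(\bigvee_ix_i)$.*

*Then every online policy has expected welfare at most $A^2(A^4/k)^\kappa\,\mathrm{FB}$.*

*Proof.* Rescaling the stock in (i) gives $\mathrm{FB}\ge W(k/A,A)$. By (ii), online welfare is at most $\sum_i\mathbb E[Ay_i^\alpha-y_i/A]\le kW(A,1/A)$. Divide the two bounds. $\square$

**Construction I: linear cost.** Let $N=k$, index the sources by $H\in[k]^k$, and let $C(D)=\sum_HD_H$. Put

$$V_i=\Big(\sum_{H:H_i=\omega_i}x_H^\gamma\Big)^{\alpha/\gamma},\qquad y_i=\sum_{H:H_i=\omega_i}x_H .$$

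Since $\alpha\le\gamma$, the power-mean inequality gives $V_i\le k^{k(1-\gamma)}y_i^\alpha$. Offline, one unit of source $H=\omega$ gives every buyer value $1$.

Online, let $\Delta_l$ be the increase in the stock in round $l$. It is independent of $\omega_i$ for $i>l$, so

$$\mathbb Ey_i\le\mathbb EC(\Delta_i)+\frac1k\sum_{l<i}\mathbb EC(\Delta_l).$$

Summing over $i$ shows that Lemma B.1 applies with $A=\max\{2,k^{k(1-\gamma)}\}$.

**Construction II: congested production.** Fix $\tau>1$, $N\ge k$ and $\delta\in(0,1)$ with $\delta N$ an integer. Let $\nu$ be uniform on tuples $H=(H_1,\dots,H_k)$ of subsets of $[N]$ of size $\delta N$. Define

$$F_i^\omega(H)=\prod_{r>i}\frac{\mathbb 1[\omega_r\in H_r]}{\delta},\qquad G_i^\omega(H)=\prod_{r>i}\frac{\mathbb 1[\omega_r\notin H_r]}{1-\delta}.$$

We have $\mathbb E_\nu F_i^\omega=1$. If $\omega_r=\omega'_r$ for some $r>i$, then $F_i^\omega G_i^{\omega'}$ is identically zero. Otherwise its mean is $(N/(N-1))^{k-i}\le e$. The only properties of $\nu$ needed below are that it is supported on such tuples and that, for all $i,\omega,\omega'$,

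$$\tfrac12\le\mathbb E_\nu F_i^\omega\le2,\qquad\mathbb E_\nu\big[F_i^\omega G_i^{\omega'}\big]\le4. \tag{10}$$

*Sources.* A source is a triple $j=(i,q,H)$ with $i\in[k]$, $q\in[N]$ and $H$ in the support of $\nu$. Give it weight $\mu_j=\nu(H)$, and put

$$D_j^\omega=\mathbb 1[q=\omega_i]\,F_i^\omega(H),\qquad w_j^\omega=\mathbb 1[q=\omega_i]\,G_i^\omega(H).$$

For any two profiles, only the last index $i$ at which they agree can contribute to the following sum. Hence

$$\sum_j\mu_jD_j^\omega w_j^{\omega'}\le4. \tag{11}$$

*Cost.* Let $\mathcal A$ be the set of strictly positive vectors in the convex hull of the $D^\omega$. It contains their average. Define

$$C(D)=\inf_{a\in\mathcal A}\Big(\sum_j\mu_jD_j^\tau a_j^{1-\tau}\Big)^{1/\tau}.$$

The sum is jointly convex in $(D,a)$, so $C^\tau$ is convex. Thus $C$ is homogeneous with convex sublevel sets, and so is convex. It is nondecreasing, and it is positive away from $0$ because $\mathcal A$ is bounded. Its congestion index is at most $\tau$, since $C(u^{1/\tau})^\tau$ is an infimum of linear functions.

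Letting $a\to D^\omega$ gives $C(D^\omega)\le(2k)^{1/\tau}$. For the reverse direction, apply Hölder's inequality to the factors $(w_j^\omega a_j)^\eta$ and $D_ja_j^{-\eta}$, and use (11). For every $\omega$ and $D$, this gives

$$\sum_j\mu_j(w_j^\omega)^\eta D_j\le4\,C(D). \tag{12}$$

*Valuations.* Put

$$V_i=\big(\mathbb E_\nu\, x_{(i,\omega_i,H)}^\gamma\big)^{\alpha/\gamma},\qquad y_i=\mathbb E_\nu\, x_{(i,\omega_i,H)},$$

so that $V_i\le y_i^\alpha$. Since $F_i^\omega$ takes only the values $0$ and $\delta^{-(k-i)}$, bound (10) gives $V_i(\omega_i,D^\omega)\ge\frac12\delta^{k(1-\gamma)}$.

*Online policies.* The pair $(\omega_i,x_i)$ is independent of the later tasks. For each fixed $H$, averaging $G_i^\omega(H)^\eta$ over those tasks gives $(1-\delta)^{(k-i)/\tau}$. Apply (12) to the realized profile and the final stock, which dominates every $x_i$. Taking expectations,

$$(1-\delta)^{k/\tau}\sum_i\mathbb Ey_i\le4\,\mathbb EC\Big(\bigvee_ix_i\Big).$$

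So Lemma B.1 applies with

$$A=\max\big\{(2k)^{1/\tau},\ \ 2\delta^{-k(1-\gamma)},\ \ 4(1-\delta)^{-k/\tau}\big\}.$$

In both constructions, the valuations have substitution index at most $1/(1-\gamma)$ when $\gamma<1$. It remains to choose parameters with $A=O(1)$ and $k=\Omega(\lambda)$.

**Case (a).** Take $\gamma=1-1/\sigma$ and $k=\lfloor L/2\rfloor$.

If $\sigma>\tau^2$, then $L\le2\sigma/\ln\sigma$ and $k\le\sigma$, so $k\ln k\le\sigma$. Construction I has $A\le e$, and its linear cost has congestion index at most $\tau$.

If $\sigma\le\tau^2$, use Construction II. Here $(2k)^{1/\tau}\le\tau^{2/\tau}<3$. By (2), a rational $\delta$ close enough to $\tau/(\sigma+\tau)$ satisfies $\delta^{-k/\sigma}\le e$ and $(1-\delta)^{-k/\tau}\le e$. Hence $A\le4e$.

**Case (b).** Use Construction I with $\gamma=1$. It has $k^k$ sources and $A=2$.

**Case (c).** Use Construction II with $\gamma=\alpha$, $N=k$, $\delta=1-1/k$ and $\tau=k^2$. It has $k^{k+2}$ sources and $A\le8$.

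**Case (d).** Use Construction II with $\gamma=1$, $N=2k$, $\delta=1/2$ and $\tau=k$, so that $A=8$. To reduce the number of sources, replace $\nu$ by the empirical distribution of $M$ independent samples from it.

Condition (10) involves at most $2kN^{2k}$ functions with values in $[0,4^k]$. By Hoeffding's inequality, each empirical mean deviates by more than $1/2$ with probability at most $2\exp(-M/(2\cdot16^k))$. So some sample of size $M=O(16^kk\log k)$ satisfies (10). The market then has at most $2k^2M=2^{O(k)}$ sources. $\square$

### B.3. Proof of Theorem 3.3

**An inflated cost.** Let $A=16(1+\ln n)$. Maximize (8) with the cost $AC$ in place of $C$, and let $P_i$ be the corresponding prices (9). Scaling the maximizer for $C$ by $A^{-1/(1-\alpha)}$ shows that the new maximum is at least $(A\Lambda)^{-\kappa}\mathrm{FB}$. So the total value $R=\sum_i\mathbb EV_i(\theta_i,x_i)$ of the new rule satisfies

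$$R\ge(A\Lambda)^{-\kappa}\,\mathrm{FB},\qquad\mathbb EC\Big(\bigvee_ix_i\Big)\le R/A .$$

Assume $R>0$, since otherwise there is nothing to prove.

**Splitting the value.** Let $Q=\sum_i\mathbb EP_i(x_i)$ be the revenue and $u_i=V_i(x_i)-P_i(x_i)$ the utility of buyer $i$. Define

$$S_i=\max_x\,[V_i(x)-C(x)],\qquad r_i=\max_{q\ge0}\,q\Pr[u_i\ge q].$$

Since $P_i(x)\ge C(x)-R$, we have $u_i\le S_i+R$. Integrating $\Pr[u_i\ge q]\le\min\{1,r_i/q\}$ gives $\mathbb E\min\{u_i,R\}\le R/(2n)+r_i\ln(2n)$. As $R=Q+\sum_i\mathbb Eu_i$, it follows that

$$\frac R2\le Q+(1+\ln n)\sum_ir_i+\sum_i\mathbb ES_i .$$

Suppose that the first two terms sum to at least $R/4$. Then $\max\{Q,\sum_ir_i\}\ge2R/A$. If the maximum is $Q$, post $P_i$. Otherwise post $P_i$ plus the entry fee that attains $r_i$. Each buyer takes $x_i(\theta_i)$ or leaves, so the expected cost is at most $R/A$. The profit is at least $R/A$.

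Otherwise $\sum_i\mathbb ES_i\ge R/4$, and we post the price $2C(x)$. Consider a buyer of degree $a$, and let $v=\max\{V_i(x):C(x)=1\}$. Then $S_i\le v^{1/(1-a)}$, and she buys a bundle of cost

$$(av/2)^{1/(1-a)}\ge(\alpha_0/2)^{1+\kappa}S_i .$$

Since $C$ is monotone and subadditive, the profit is at least the sum of these costs.

In both cases the expected profit is at least $(\alpha_0/2)^{1+\kappa}R/A$, which gives the stated bound.

**Tightness.** Take $m=1$, $C(x)=x$ and $V_i=v_ix^\alpha$, where $v_i\in[n]$ and $\Pr[v_i\ge q]=1/q$. Since $\mathbb Ev_i\ge\ln n$, we have $\mathrm{FB}\ge W(n\ln n,1)$.

In any BIC and IR mechanism, let $y_i(q)=\mathbb E[x_i^\alpha\mid v_i=q]$ and let $p_i(q)$ be the interim payment, with $y_i(0)=p_i(0)=0$. Then $p_i(q)-p_i(q-1)\le q\,(y_i(q)-y_i(q-1))$. Multiplying by $1/q$ and summing gives

$$\mathbb Ep_i\le y_i(n)=\mathbb E\big[n\,\mathbb 1[v_i=n]\,x_i^\alpha\big].$$

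The profit is therefore at most $\mathbb EW(nB,1)$, where $B\sim\mathrm{Binomial}(n,1/n)$. This is $O_\alpha(n^{1+\kappa})$. $\square$

## C. Missing Proofs in Section 4

### C.1. Proof of Theorem 4.1

Let $D$ be the offline plan, as in Appendix B.1, and let $B=\mathbb EC(D)$. If $B=0$, then $D=0$ and there is nothing to prove. Take $\sigma=\tau=\ell$ and $M=23\ell$.

For $b>0$, the gauge $N_b(x)=\inf\{r>0:C(x/r)\le b\}$ is a norm cost. It satisfies $N_b(x)\le\max\{1,C(x)/b\}$, and $N_b(x)\le1$ exactly when $C(x)\le b$.

**The closing rule.** Theorem 2.3 gives $\mathbb EN_B(\bigvee_iz_i)\le2M$. Call the market *open* for buyer $i$ if $N_B(\bigvee_{l<i}z_l)\le4M$. This event is independent of $\theta_i$. By Markov's inequality, it has probability at least $1/2$. Let $I$ be the last buyer who finds the market open, and let $Y=\bigvee_{l<I}z_l$. Then $C(Y/(4M))\le B$.

**The last order.** Let $c_i=\|C(D)\|_{\gamma|i}$. We claim that $C(z_i/30)\le c_i$. If $c_i=0$, then $z_i=0$. Otherwise fix $\theta_i$, and choose $w$ in the dual set of $N_{c_i}$ with $w\cdot z_i=N_{c_i}(z_i)$. Then

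$$N_{c_i}(z_i)^\gamma\le\sum_j(w_jz_{ij})^\gamma=\mathbb E\Big[\sum_j(w_jD_j)^\gamma\,\Big|\,\theta_i\Big]\le m^{1-\gamma}\,\mathbb E\big[N_{c_i}(D)^\gamma\mid\theta_i\big]\le2e .$$

Since $\gamma\ge1/2$ and $(2e)^2<30$, the claim follows.

Theorem 2.3, applied to the one-dimensional plan $C(D)$, gives $\mathbb E\max_ic_i\le MB$. By convexity,

$$\mathbb E\,C\Big(\frac{Y+z_I}{34M}\Big)\le\frac4{34}B+\frac{30}{34}\cdot\frac{\mathbb Ec_I}{M}\le B .$$

**The mechanisms.** Let $t=(22000\,\ell)^{-\kappa}$. While the market is open, allocate $\tilde x_i=t\,z_i/(68M)$. The expected cost is at most $tB/2$. Since $14\cdot68\cdot23\le22000$, the value bound in (7) holds for every buyer who is served.

For profit, offer the options constructed in Appendix B.1 while the market is open. Offer nothing to a buyer whose ex-ante expected offline payment is negative. A report affects the closing rule only for later buyers, so the mechanism is truthful. Its expected revenue is at least $t/2$ times the offline revenue.

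For welfare, the allocation above achieves at least $(t/2)\,\mathrm{FB}$, and hence so does the optimal online policy. That policy solves the recursion

$$\Gamma_{n+1}(S)=-C(S),\qquad\Gamma_i(S)=\mathbb E\max_x\big[V_i(\theta_i,x)+\Gamma_{i+1}(S\vee x)\big].$$

The maxima exist because $C$ grows at least linearly and valuations grow sublinearly. As in the dynamic pivot mechanism (Bergemann and Välimäki, 2010), post the price $\Gamma_{i+1}(S)-\Gamma_{i+1}(S\vee x)$ when the stock is $S$. Each buyer then chooses a maximizer. $\square$

### C.2. Proof of Theorem 4.2

Discard the coordinates that vanish on $K$, so that the gauge $N$ of $K$ is a norm cost. Let $d_j=\max_{x\in K}x_j$. By downward closure and convexity, $d/m\in K$. Let $D^*$ be the optimal offline plan. Put $D=(D^*+d/m)/2\in K$ and $\sigma=\tau=2+\ln m$.

Since $d_j/(2m)\le D_j\le d_j$, the sure bundles of $D$ satisfy

$$\mathbb E[D_j\mid\theta_i]\le d_j^{1-\gamma}z_{ij}^\gamma\le(2m)^{1/\sigma}z_{ij}\le e\,z_{ij}.$$

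Hence $\bar x_i:=\mathbb E[D^*\mid\theta_i]\le2e\,z_i$. Theorem 2.3 gives

$$\mathbb EN\Big(\bigvee_i\bar x_i\Big)\le M:=126\,(2+\ln m).$$

Give buyer $i$ the bundle $\bar x_i/(2M+1)$ if $N(\bigvee_{l<i}\bar x_l)\le2M$, and nothing otherwise. Each $\bar x_i$ lies in $K$, so the stock always stays in $K$. Buyer $i$ is served with probability at least $1/2$, independently of $\theta_i$. When she is served, concavity gives her at least $\mathbb E[V_i(\theta_i,D^*)\mid\theta_i]/(2M+1)$. The policy thus obtains a $1/(4M+2)$ fraction of the offline optimum.

For optimality, take the sources and cost $C$ of case (d) in Appendix B.2. Use the linear valuations $y_i$ and the set $K=\{C\le2\}$. Every $D^\omega$ lies in $K$, so the offline value is at least $k/2=\Omega(\log m)$. Every online policy has value at most $8\,\mathbb EC(\bigvee_ix_i)\le16$. $\square$
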